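# Exact Conditions for Optimal Denial-of-Service Attack Energy Management over an SINR-Based Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker with a fixed energy budget jams the SINR-based link between a sensor and a remote estimator. The horizon is long enough for the budget to be spent at the lowest admissible power. Qin, Li, Shi and Kang gave sufficient conditions under which the longest affordable attack is the best constant-power attack, for the terminal and for the average estimation error. For a given channel and power range, those conditions fail once the budget is large. We replace them by conditions that are necessary and sufficient over classes of plants, where a class is defined by bounds on the growth ratio of the error increments. For the terminal error, the condition is a single inequality, and an increasing sequence of thresholds determines exactly which attack lengths can be optimal in each class. For the average error, it is a finite family of inequalities. We then find in closed form the smallest growth ratio that makes the longest attack optimal for all budgets and all such horizons. This ratio is the same for both indexes. If the plant grows at least this fast and the budget is a multiple of the lowest power, the longest attack is also optimal among time-varying open-loop allocations and, for the terminal error, among acknowledgment-based policies. Finally, without any growth condition, we characterize the limit of the optimal constant power as the budget tends to infinity.

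## I. Introduction

Cyber-physical systems often carry their sensor data over wireless links, which exposes them to Denial-of-Service (DoS) attacks. A jammer lowers the signal-to-interference-plus-noise ratio (SINR) at the receiver and so makes packet loss more likely. With finite energy, it must choose between a short, strong attack and a long, weak one. The best choice determines the worst estimation error that a designer has to allow for.

Zhang et al. [1] determined when a given number of attacks should be launched over an otherwise lossless link, and Qin et al. [2] did so for a lossy link. The choice of a constant power was studied in [3] for the terminal error and in [4] for the average error, assuming no loss in the absence of attack. Related work treats two-hop relay networks [5], and infinite horizons with an average energy constraint [6] or with energy harvesting [7].

The closest work is that of Qin, Li, Shi and Kang [8], in which the SINR model also governs the slots without attack. (Statement numbers refer to the arXiv version.) Its Theorems 1 and 2 give sufficient conditions under which the attacker should jam as many slots as possible. When they fail, the optimal power is found by exhaustive search. Attacks that use acknowledgments (ACKs) are computed by dynamic programming. This leaves open when the longest attack really is optimal, what replaces it otherwise, and whether a varying power can beat it.

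We address these questions in the model of [8]. Let $c_i$ be the increase in the trace of the error covariance caused by the $i$th consecutive loss. Assuming that the longest affordable attack fits in the horizon, our contributions are as follows.

1. For the terminal error, we determine exactly which attack lengths are optimal for all plants, and which for some plant, with $c_{i+1}/c_i$ in a given range (Theorem 1). A special case turns Theorem 1 of [8] into a necessary and sufficient condition over its class of plants.
2. For the average error, we give a necessary and sufficient condition for the longest attack to be optimal for all plants with $c_{i+1}\ge rc_i$ (Theorem 2). The case $r=0$ is the exact form of Theorem 2 of [8].
3. For either index, the longest attack is optimal for all these plants, budgets and horizons if and only if $r\ge r_\star$, where $r_\star$ is explicit (Theorem 3). When $r\ge r_\star$ and the budget is a multiple of the lowest power, varying the power in open loop gains nothing. For the terminal error, neither do ACKs (Theorem 4).
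4. With no growth condition on the plant, we characterize the optimal constant power in the limit of large budgets (Theorem 5).

The main new tool is a property of the channel: the logarithm of the dropout probability, measured from its value without attack, is concave in the jamming power and has decreasing elasticity. Convexity properties of error rates were used earlier, for memoryless jamming objectives, in [9].

Section II sets up the problem. Sections III and IV treat the two indexes at a fixed budget. Section V gives the budget-free condition and treats dynamic attacks. Section VI deals with large budgets, Section VII gives an example, and Section VIII concludes.

*Notations:* $A'$ is the transpose of $A$ and $\rho(A)$ its spectral radius. $\Phi$ is the standard normal distribution function. An *interval* $I$ is a nonempty finite set of consecutive integers, and $|I|$ is its size. We write $x^+=\max\{x,0\}$.

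## II. Problem Setup

The plant is
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_k\in\mathbb R^d,$$
with independent zero-mean white Gaussian noises of covariances $Q\ge0$ and $R>0$. As in [8], $(A,C)$ is detectable and $(A,\sqrt Q)$ is controllable. The sensor runs a steady-state Kalman filter with error covariance $\overline P$ and transmits its estimate at times $k=1,\dots,T$.

Let $h(X)=AXA'+Q$. The remote error covariance starts from $P_0=\overline P$. It satisfies $P_k=\overline P$ if packet $k$ arrives, and $P_k=h(P_{k-1})$ otherwise.

Given the past, a packet of $L$ bits that is jammed with power $\delta\ge0$ is lost with probability
$$\beta(\delta)=1-\Phi\Big(\sqrt{2\delta^sG^s/(\delta G^a+\sigma^2)}\Big)^{L}.\tag{1}$$
The sensor power $\delta^s$, the gains $G^s,G^a$ and the noise power $\sigma^2$ are positive. Nonzero jamming powers lie in $[\underline\delta,\overline\delta]$, where $0<\underline\delta<\overline\delta$. Put $\alpha=\beta(0)>0$, $\underline\beta=\beta(\underline\delta)$ and $\overline\beta=\beta(\overline\delta)$.

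For a budget $\Delta$, let $\underline n=\lfloor\Delta/\overline\delta\rfloor$ and $\overline n=\lfloor\Delta/\underline\delta\rfloor$. We call $(\Delta,T)$ *admissible* if $\underline n\ge1$ and $\overline n\le T$, and we consider only admissible pairs.

Let $H=h(\overline P)-\overline P\ge0$. We assume $H\ne0$, since otherwise losses have no effect. The error increments are
$$c_i=\mathrm{Tr}[h^i(\overline P)-h^{i-1}(\overline P)]=\mathrm{Tr}[A^{i-1}H(A')^{i-1}]\ge0,\qquad c_1>0 .$$
Up to increasing affine maps, the terminal and average errors of [8] are
$$J^{\mathrm T}=\mathrm{Tr}(\mathbb E[P_T]-\overline P),\qquad J^{\mathrm A}=\sum_{k=1}^T\mathrm{Tr}(\mathbb E[P_k]-\overline P).$$
The quantity $\mathrm{Tr}(P_k-\overline P)$ is the sum of those $c_i$ for which packets $k-i+1,\dots,k$ are all lost. Hence an open-loop allocation $(\delta_1,\dots,\delta_T)$ has value
$$J=\sum_{I\in\mathcal I}c_{|I|}\prod_{k\in I}\beta(\delta_k).\tag{2}$$
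For $J^{\mathrm A}$, the family $\mathcal I$ consists of all intervals in $\{1,\dots,T\}$. For $J^{\mathrm T}$, it consists of those ending at $T$.

*Problem 1 ([8]):* Maximize $J$ over $\delta^a\in[\underline\delta,\overline\delta]$ and $(\delta_k)\in\{0,\delta^a\}^T$, subject to $\sum_k\delta_k\le\Delta$.

*Definition 1:* $\mathcal P(\underline r,\overline r)$ is the class of plants, of any dimension, with $\underline r\,c_i\le c_{i+1}\le\overline r\,c_i$ for $1\le i<T$. The class with only a lower bound $r$ is $\mathcal P(r)=\mathcal P(r,\infty)$.

Since $c_{i+1}=\mathrm{Tr}[A'A\,A^{i-1}H(A')^{i-1}]$, every plant belongs to $\mathcal P(\lambda_{\min}(A'A),\lambda_{\max}(A'A))$. The *scalar plant of ratio* $a>0$ is given by $A=\sqrt a$ and $C=Q=R=1$. Its increments are proportional to $a^i$.

*Lemma 1:* Let $g(\delta)=\log(\beta(\delta)/\alpha)$. On $(0,\infty)$ we have $g'>0$ and $g''<0$. Moreover, the elasticity $\varepsilon(\delta)=\delta g'(\delta)/g(\delta)$ lies in $(0,1)$ and is strictly decreasing.

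*Proof:* See the Appendix. ∎

## III. Static Attack Energy Management for Terminal Error

### A. Attack Schedule

For $\underline n\le n\le\overline n$, put
$$f_n=\min\{\overline\delta,\Delta/n\},\qquad b_n=\beta(f_n),\qquad g_n=g(f_n).$$
The levels $f_n$ strictly decrease, and $f_n=\Delta/n$ for $n>\underline n$. Let $B_n=\{T-n+1,\dots,T\}$. Let $\pi_n$ be the attack that jams $B_n$ with power $f_n$, and let $J_n^{\mathrm T}$ be its value. We call $\pi_{\overline n}$ the *longest attack*.

A feasible attack with power $\delta^a$ uses at most $n=\lfloor\Delta/\delta^a\rfloor$ slots, and $\delta^a\le f_n$. Every product in (2) is then at most the corresponding product for $\pi_n$. So, as in [2], [8], it suffices to maximize
$$J_n^{\mathrm T}=\sum_{i=1}^nc_ib_n^i+b_n^n\sum_{j=1}^{T-n}c_{n+j}\alpha^j$$
over $n$.

### B. Thresholds

For $\underline n\le n<\overline n$, define
$$\xi_n=n(g_n-g_{n+1})>0,\qquad \kappa_n=g_{n+1}-\xi_n=(n+1)g_{n+1}-ng_n.$$
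By Lemma 1, $\Gamma(t)=tg(\Delta/t)$ is strictly increasing and concave. Therefore $\kappa_n\ge\Gamma(n+1)-\Gamma(n)>0$. When $c_n>0$, subtraction gives
$$\frac{J^{\mathrm T}_{n+1}-J^{\mathrm T}_n}{c_nb_n^n}=(e^{\kappa_n}-1)\sum_{j=1}^{T-n}\frac{c_{n+j}}{c_n}\alpha^j-\sum_{k=0}^{n-1}\frac{c_{n-k}}{c_n}\,\frac{1-e^{-(1-k/n)\xi_n}}{b_n^{k}}.\tag{3}$$
Accordingly, for $a>0$ and an integer $s\ge1$, let
$$\Psi_n(a,s)=(e^{\kappa_n}-1)\sum_{j=1}^{s}(a\alpha)^j-\sum_{k=0}^{n-1}\frac{1-e^{-(1-k/n)\xi_n}}{(ab_n)^{k}}.\tag{4}$$
This function is strictly increasing in $a$, negative near $0$, and unbounded above. Denote its unique zero by $a_n(s)$.

The next result makes the error of a scalar plant unimodal in $n$, so that a comparison of adjacent lengths decides global optimality.

*Proposition 1:* If $\underline n<n<\overline n$ and $s'\ge s\ge1$, then $a_{n-1}(s')<a_n(s)$.

*Proof:* See the Appendix. ∎

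### C. Explicit Solution

Write $a_n=a_n(T-n)$ for $\underline n\le n<\overline n$, and put $a_{\underline n-1}=0$ and $a_{\overline n}=\infty$. By Proposition 1, this sequence is strictly increasing. It does not depend on the plant.

*Theorem 1:* Consider Problem 1 for the terminal error, with $(\Delta,T)$ admissible. Let $0<\underline r<\infty$, $\underline r\le\overline r\le\infty$ and $\underline n\le n\le\overline n$.

1. $\pi_n$ is optimal for every plant in $\mathcal P(\underline r,\overline r)$ if and only if $a_{n-1}\le\underline r$ and $\overline r\le a_n$.
2. $\pi_n$ is optimal for some plant in $\mathcal P(\underline r,\overline r)$ if and only if $a_{n-1}\le\overline r$ and $\underline r\le a_n$.

In particular, if $\underline n<\overline n$ and $r>0$, the longest attack is optimal for every plant in $\mathcal P(r)$ if and only if
$$\sum_{i=1}^{\overline n-1}r^i\big(b_{\overline n-1}^i-b_{\overline n}^i\big)\le r^{\overline n}\big(b_{\overline n}^{\overline n}-\alpha b_{\overline n-1}^{\overline n-1}\big)\sum_{j=0}^{T-\overline n}(r\alpha)^j.\tag{5}$$

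*Proof:* Let $D_m=J^{\mathrm T}_{m+1}-J^{\mathrm T}_m$. In the class we have $c_{m+j}/c_m\ge\underline r^{\,j}$ and $c_{m-k}/c_m\le\underline r^{-k}$, and the reverse inequalities hold with $\overline r$. Thus (3) gives
$$\Psi_m(\underline r,T-m)\le D_m/(c_mb_m^m)\le\Psi_m(\overline r,T-m),\tag{6}$$
where the upper bound is $+\infty$ if $\overline r=\infty$. (A comparison of this kind, with $\underline r=1$, appears in the proof of [8, Proposition 1].)

Suppose $a_{n-1}\le\underline r$ and $\overline r\le a_n$. Since the thresholds increase, (6) gives $D_m\ge0$ for $m<n$ and $D_m\le0$ for $m\ge n$. Hence $\pi_n$ is optimal.

Suppose instead that $\pi_n$ is optimal for some plant in the class. Then $D_{n-1}\ge0$ and $D_n\le0$ whenever these are defined. By (6), $a_{n-1}\le\overline r$ and $\underline r\le a_n$.

Taking $\underline r=\overline r=a$ in these two implications shows that $\pi_n$ is optimal for the scalar plant of ratio $a$ exactly when $a_{n-1}\le a\le a_n$. The class contains this plant for every finite $a\in[\underline r,\overline r]$, which proves both converses.

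Finally, (5) is the inequality $\Psi_{\overline n-1}(r,T-\overline n+1)\ge0$ multiplied by $(rb_{\overline n-1})^{\overline n-1}$. ∎

Theorem 1 solves Problem 1 whenever $A'A$ is a positive multiple of the identity. For other plants with positive growth bounds, it gives the smallest range of attack lengths that those bounds can justify.

### D. Comparison with Existing Results

Theorem 1 of [8] assumes that $(c_i)$ is nondecreasing and that
$$\sum_{i=1}^{\overline n-1}\big(\overline\beta^{\,i}-\underline\beta^i\big)\le\big(\underline\beta^{\overline n}-\alpha\overline\beta^{\,\overline n-1}\big)\sum_{j=0}^{T-\overline n}\alpha^j.\tag{7}$$
Condition (5) with $r=1$ has the same form, but the two extreme dropout probabilities are replaced by two adjacent ones. Since $\underline\beta\le b_{\overline n}<b_{\overline n-1}\le\overline\beta$, (7) implies (5). Section VII shows that the converse is false.

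No further relaxation is possible for this class: if (5) fails for $r=1$, the longest attack is not optimal for the scalar plant $A=1$. Theorem 1 also covers $r<1$ and shorter optimal attacks.

*Remark 1:* For $\overline n\ge2$, (7) forces $(1-\alpha)(\overline\beta-\underline\beta)\le\underline\beta^{\overline n}$. Likewise, Theorem 2 of [8] requires $2\alpha\overline\beta^{\,\overline n-1}\le\underline\beta^{\overline n}$. For a fixed channel and power range, both inequalities fail at all sufficiently large budgets.

## IV. Static Attack Energy Management for Average Error

### A. Attack Schedule

Let $o=(2T+3)/4$. Distinct integers have distinct distances from $o$. For the average error, $B_n$ denotes the set of the $n$ integers nearest to $o$. These blocks are nested and grow on alternate sides, and $B_T=\{1,\dots,T\}$.

*Lemma 2:* Rearranging an open-loop allocation so that $\delta_k$ is nonincreasing in $|k-o|$ does not decrease $J^{\mathrm A}$.

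*Proof:* See the Appendix. ∎

For constant power, this is the scheduling theorem of [2]. The general form is needed in Section V. Let $\pi_n$ jam $B_n$ with power $f_n$. Problem 1 reduces to maximizing
$$J^{\mathrm A}_n=\sum_{i=1}^Tc_iW_i(n),\qquad W_i(n)=\sum_{I\in\mathcal I,\ |I|=i}b_n^{|I\cap B_n|}\alpha^{|I\setminus B_n|}.$$

We will compare $B_n$ with $B_{n+1}=B_n\cup\{p\}$. Since $J^{\mathrm A}$ is invariant under time reversal, we may assume that $p$ follows $B_n$. Then
$$T-p+1=s_n:=\lceil(T-n)/2\rceil.$$
For each left endpoint $j<p$, the slots $j,\dots,p-1$ consist of $l\ge0$ idle slots followed by $m$ slots of $B_n$, where $1\le m\le n$.

### B. Necessary and Sufficient Conditions

*Theorem 2:* Consider Problem 1 for the average error, with $(\Delta,T)$ admissible.

1. Let $r\ge0$, with the convention $0^0=1$. The longest attack is optimal for every plant in $\mathcal P(r)$ if and only if
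$$\sum_{i=k}^Tr^{i-k}\big[W_i(\overline n)-W_i(n)\big]\ge0\quad\text{for all }1\le k\le T,\ \underline n\le n<\overline n.\tag{8}$$
2. If $\underline n\le n<\overline n$ and $r\ge a_n(s_n)$, then $J^{\mathrm A}_{\underline n}<\dots<J^{\mathrm A}_{n+1}$ for every plant in $\mathcal P(r)$. In particular, the single inequality $\Psi_{\overline n-1}(r,s_{\overline n-1})\ge0$ implies (8).

*Proof:* 1) Put $z_1=c_1$ and $z_k=c_k-rc_{k-1}\ge0$, so that $c_i=\sum_{k\le i}z_kr^{i-k}$. Then $J^{\mathrm A}_{\overline n}-J^{\mathrm A}_n$ is the combination of the sums in (8) with coefficients $z_k$. This proves sufficiency.

For necessity, take any positive $z_1,\dots,z_T$ and define $c_i>0$ by the same formula. Let $u_1,\dots,u_T$ be the standard basis of $\mathbb R^T$, and set
$$Au_i=\sqrt{c_{i+1}/c_i}\;u_{i+1}\ \ (i<T),\quad Au_T=0,\quad C=u_1',\quad Q=u_1u_1',\quad R=1.$$
This plant is detectable and controllable. It has $\overline P=\mathrm{diag}(c_1,\dots,c_T)/(2c_1)$ and $H=u_1u_1'/2$. Its increments are therefore $c_i/(2c_1)$, and it belongs to $\mathcal P(r)$. Letting $z$ tend to $u_k$ gives (8).

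2) By Proposition 1, $a_n(s_n)$ increases with $n$, so it suffices to prove $J^{\mathrm A}_{n+1}>J^{\mathrm A}_n$. The intervals with a given left endpoint $j<p$ contribute to this difference $\alpha^lc_{l+m}b_n^m$ times
$$\Big(\frac{b_{n+1}}{\alpha}e^{-m\xi_n/n}-1\Big)\sum_{i=1}^{s_n}\frac{c_{l+m+i}}{c_{l+m}}\alpha^i-\sum_{k=0}^{m-1}\frac{c_{l+m-k}}{c_{l+m}}\,\frac{1-e^{-(m-k)\xi_n/n}}{b_n^k}.$$
Since $m\le n$ and $e^{\kappa_n}=b_{n+1}e^{-\xi_n}/\alpha$, this expression is at least $\Psi_n(r,s_n)\ge0$. Intervals starting at $p$ gain strictly, and those starting later are unaffected. ∎

*Remark 2:* Theorem 2 of [8] concludes that the longest attack is optimal for every plant. By part 1, that conclusion is equivalent to (8) with $r=0$. Sufficiency in this case is the stochastic-order argument of [8]. The plants constructed above show that the stochastic order is also necessary.

## V. Budget-Free Condition and Dynamic Attack Energy Management

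### A. Closed-Form Critical Ratio

Define
$$\zeta(\delta)=e^{-\delta\beta'(\delta)/\beta(\delta)},\qquad \varrho(\delta)=\frac{\beta(\delta)-\alpha}{\beta(\delta)\,[\zeta(\delta)\beta(\delta)-\alpha]},\qquad r_\star=\varrho(\underline\delta).$$
The denominator is positive because $\delta g'<g$. At every $\delta>0$,
$$(\varrho\beta-1)(\zeta\beta-\alpha)=(1-\zeta)\beta,\tag{9}$$
so that $\varrho\beta>1$.

*Theorem 3:* Fix the channel, the power range, either of the two indexes, and $r>0$. The longest attack solves Problem 1 for every admissible $(\Delta,T)$ and every plant in $\mathcal P(r)$ if and only if $r\ge r_\star$.

*Proof:* Let $\nu=g-\delta g'$, which is positive and increasing by Lemma 1. Then
$$\varrho=\frac1\alpha\cdot\frac{1-e^{-g}}{g}\cdot\frac{\nu}{e^\nu-1}\cdot\frac1{1-\varepsilon}.$$
Each of the last three factors decreases in $\delta$, so $\varrho$ decreases.

*Sufficiency.* Let $r\ge r_\star$ and $\underline n\le n<\overline n$. Write $b=b_{n+1}$ and $\zeta=\zeta(f_{n+1})$. Concavity of $g$ and $nf_n\le(n+1)f_{n+1}$ give
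$$\xi_n\le n(f_n-f_{n+1})g'(f_{n+1})\le f_{n+1}g'(f_{n+1}).$$
Thus $e^{-\xi_n}\ge\zeta$. Also $rb_n\ge rb>1$. Keeping only $j=1$ in (4) and bounding the second sum by a geometric series, we get, for every $s\ge1$,
$$\Psi_n(r,s)\ge r(\zeta b-\alpha)-(1-\zeta)\frac{rb}{rb-1}\ge0.$$
The last step uses (9) and $r\ge\varrho(f_{n+1})$. Theorems 1 and 2 now apply.

*Necessity.* Let $r<r_\star$, and take the scalar plant of ratio $a$ with $\max\{r,1/\underline\beta\}<a<r_\star$. Normalize so that $c_i=a^i$. Write $u=a\underline\beta>1$ and $\zeta=\zeta(\underline\delta)$.

Let $\Delta=T\underline\delta$ with $T$ large. Then $\overline n=T$ and $f_{T-1}=\underline\delta T/(T-1)$. Hence $(b_{T-1}/\underline\beta)^{T-1}$ is at most $1/\zeta$ and tends to $1/\zeta$. Reversing time if necessary for the average error, we may assume that the idle slot of $\pi_{T-1}$ is slot 1.

Divide the term of $I=\{1+j,\dots,T-k\}$ in (2) by $u^T$. Under $\pi_T$, the result is $u^{-j-k}$. Under $\pi_{T-1}$, it is at most $u^{-j-k}/\zeta$. It tends to that value if $j\ge1$, and to $u^{-k}\alpha/(\zeta\underline\beta)$ if $j=0$.

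Sum over $j\ge0$ with $k=0$ for the terminal error, and over $j,k\ge0$ for the average error. By dominated convergence, $(J_T-J_{T-1})/u^T$ tends in both cases to a positive multiple of
$$\frac u{u-1}-\frac1\zeta\Big(\frac1{u-1}+\frac\alpha{\underline\beta}\Big)=\frac{(u-1)(\zeta\underline\beta-\alpha)-(1-\zeta)\underline\beta}{\zeta\underline\beta(u-1)}.$$
This is negative by (9), since $a<r_\star$. ∎

### B. Time-Varying and ACK-Based Attacks

Now allow any powers $\delta_k\in\{0\}\cup[\underline\delta,\overline\delta]$ with $\sum_k\delta_k\le\Delta$. An *ACK-based policy* may choose $\delta_k$, possibly at random, from all earlier powers and packet outcomes. It must respect the budget on every sample path. This includes all open-loop allocations and the policies of [8, Problem 6].

In this subsection and in the proof of Theorem 4, write $\mu=g'(\underline\delta)$ and $\zeta=\zeta(\underline\delta)=e^{-\mu\underline\delta}$. Concavity of $g$ gives
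$$\beta(\delta)\le\underline\beta\,e^{\mu(\delta-\underline\delta)}.\tag{10}$$
For $\gamma=(\gamma_1,\dots,\gamma_k)$, put
$$S(\gamma,n)=\sum_{i=1}^k\gamma_i\omega_i(n),\qquad\omega_i(n)=\underline\beta^{\min\{i,n\}}\alpha^{(i-n)^+}.$$

*Lemma 3:* If $\gamma_1>0$ and $\gamma_{i+1}\ge r_\star\gamma_i$ for $i<k$, then $S(\gamma,n)\le\zeta S(\gamma,n+1)$ for $0\le n<k$.

*Proof:* We have
$$\zeta S(\gamma,n+1)-S(\gamma,n)=(\zeta\underline\beta-\alpha)\underline\beta^n\sum_{i>n}\gamma_i\alpha^{i-n-1}-(1-\zeta)\sum_{i\le n}\gamma_i\underline\beta^i.$$
The first sum is at least $\gamma_{n+1}$. The second is at most $\gamma_{n+1}\underline\beta^{n+1}/(r_\star\underline\beta-1)$. The resulting lower bound is zero by (9). ∎

*Theorem 4:* Let $(\Delta,T)$ be admissible, let the plant belong to $\mathcal P(r_\star)$, and put $M=e^{\mu(\Delta-\overline n\underline\delta)}<1/\zeta$.

1. Every open-loop allocation satisfies $J^{\mathrm A}\le MJ^{\mathrm A}_{\overline n}$.
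2. Every ACK-based policy satisfies $J^{\mathrm T}\le MJ^{\mathrm T}_{\overline n}$.

If $\Delta/\underline\delta$ is an integer, then $M=1$, and the longest attack is optimal in these larger classes.

*Proof:* See the Appendix. ∎

The counterexample in the proof of Theorem 3 has $\Delta/\underline\delta$ integer. Hence $r_\star$ cannot be lowered in Theorem 4 either.

## VI. Optimal Attack Power for Large Budgets

We now drop all growth conditions. Put $a=\rho(A)^2$ and $\chi=1/(\zeta\beta)$, viewed as a function of $\delta$. Since $(\log\chi)'=\delta g''<0$, the function $\chi$ strictly decreases from $\chi(0)=1/\alpha$. Define
$$\delta^\circ=\begin{cases}\underline\delta,&a\ge\chi(\underline\delta),\\ \chi^{-1}(a),&\chi(\overline\delta)<a<\chi(\underline\delta),\\ \overline\delta,&a\le\chi(\overline\delta),\end{cases}\qquad F(b)=\sum_{i\ge1}c_ib^i.$$

*Theorem 5:* Fix any plant, channel and power range as in Section II. Let $\Delta\to\infty$ along any admissible pairs $(\Delta,T)$, and let $\delta_*=f_n$ be the power of an optimal $\pi_n$.

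1. If $a\overline\beta>1$, then $\delta_*=\delta^\circ+O\big(\sqrt{(\log\Delta)/\Delta}\big)$ for both indexes, uniformly in $T$.
2. If $a\overline\beta\le1$, then $\delta_*\to\delta^\circ=\overline\delta$ for the terminal error. For the average error, every limit point of $\delta_*$ maximizes
$$\varphi(\delta)=\frac{F(\beta(\delta))-F(\alpha)}{\delta}$$
on $[\underline\delta,\overline\delta]$, where $\varphi(\overline\delta)=\infty$ is allowed.

*Proof:* See the Appendix. ∎

For the terminal error, the limiting power therefore depends on the plant only through its spectral radius.

## VII. Example

Take the channel parameters of [8, Section VII-A]: $L=20$, $\delta^s=10$, $G^s=G^a=1$, $\sigma^2=2$, $\underline\delta=20$ and $\overline\delta=50$. With $\alpha$ computed from (1),
$$\alpha\approx0.0155,\quad\underline\beta\approx0.9760,\quad\overline\beta\approx0.9980,\quad\zeta(\underline\delta)\approx0.9371,\quad r_\star\approx1.095.$$

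For $\Delta\ge300$ we have $\overline n\ge15$. The left side of (7) is then at least $105(\overline\beta-\underline\beta)\underline\beta^{13}>1.6$, while its right side is below $1/(1-\alpha)<1.02$. So (7) fails for all these budgets.

At $\Delta=300$, however, $b_{14}\approx0.9801$ and $b_{15}=\underline\beta$. For $r=1$, the left side of (5) is at most $105(b_{14}-b_{15})<0.44$, and its right side is at least $\underline\beta^{15}-\alpha>0.67$. The longest attack thus solves Problem 1 for the terminal error throughout $\mathcal P(1)$.

Next take the plant of [8, Example 1], for which
$$A=\begin{bmatrix}1.2&0.1\\0&1\end{bmatrix},\qquad H\approx\begin{bmatrix}1.1709&0.0418\\0.0418&2\end{bmatrix}.$$
Here $c_{i+1}\approx1.7127(1.44)^i-1.0418(1.2)^i+2.5$, so
$$c_{i+2}-1.1c_{i+1}\approx0.58(1.44)^i-0.10(1.2)^i-0.25>0\qquad(i\ge0).$$
This plant belongs to $\mathcal P(r_\star)$. The longest attack therefore solves Problem 1 for both indexes at every admissible budget and horizon. ACK-based policies increase $J^{\mathrm T}$ by less than 7%, and not at all when $\Delta$ is a multiple of 20.

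## VIII. Conclusions

Over classes of plants with bounded growth ratios, the sufficient conditions of [8] have been replaced by exact ones. One explicit ratio $r_\star$ decides optimality of the longest attack at all admissible budgets, and it also limits what dynamic attacks can gain. For large budgets, the optimal constant power has been characterized without growth conditions.

Three limitations remain. At a fixed budget, Theorem 1 gives only a range of lengths for a plant whose growth ratio varies widely. The exact test (8) has not been reduced to one inequality. Theorem 4 makes no claim about ACK-based policies for the average error.

## Appendix

*Proof of Lemma 1:* The assertions are unchanged by rescaling $\delta$. We may therefore write $\beta=1-\Phi(x)^L$ with $x=x_0(1+\delta)^{-1/2}$ and $x_0>0$.

Let $\eta(x)=-\frac{d}{dx}\log(1-\Phi(x)^L)>0$. Factoring $1-\Phi^L$ gives
$$\frac1{\eta(x)}=\frac1L\cdot\frac{1-\Phi(x)}{\Phi'(x)}\sum_{j=0}^{L-1}\Phi(x)^{-j}.$$
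The Mills ratio $(1-\Phi(x))/\Phi'(x)=\int_0^\infty e^{-xt-t^2/2}dt$ has a negative derivative, and it is log-convex by Hölder's inequality. Since $\Phi$ is increasing and log-concave, each $\Phi^{-j}$ is nonincreasing and log-convex. Sums and products preserve log-convexity. Hence $q=\eta'/\eta$ is positive and nonincreasing in $x$.

Differentiation gives $g'(\delta)=\tfrac12x_0(1+\delta)^{-3/2}\eta(x)>0$ and
$$\psi(\delta):=-\frac{\delta g''(\delta)}{g'(\delta)}=\frac{3\delta}{2(1+\delta)}+\frac{x_0\delta}{2(1+\delta)^{3/2}}\,q(x)>0.$$
Thus $g''<0$. Together with $g(0)=0$, this gives $0<\varepsilon<1$.

On $(0,2]$, both $\delta(1+\delta)^{-3/2}$ and $q(x(\delta))$ are nondecreasing, so $\psi$ is strictly increasing. For $0<t<1$, the logarithm of $g'(t\delta)/g'(\delta)$ then has derivative $[\psi(\delta)-\psi(t\delta)]/\delta>0$. Consequently
$$\frac1{\varepsilon(\delta)}=\int_0^1\frac{g'(t\delta)}{g'(\delta)}\,dt$$
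is strictly increasing on $(0,2]$.

On $[2,\infty)$ we have $\psi>1$. There $\delta g'$ decreases while $g$ increases, so $\varepsilon$ again strictly decreases. ∎

*Proof of Proposition 1:* We first show that
$$\kappa_{n-1}\ge\kappa_n,\qquad\kappa_{n-1}/\xi_{n-1}\ge\kappa_n/\xi_n.\tag{11}$$
If $f_{n-1}<\Delta/(n-1)$, replacing $f_{n-1}$ by $\Delta/(n-1)$ decreases $\kappa_{n-1}$ and increases $\xi_{n-1}$, and both stay positive. We may therefore assume $f_m=\Delta/m$ for $m=n-1,n,n+1$. The first inequality is then the concavity of $\Gamma$.

For the second, let $p_m$ be the mean of $\varepsilon$ over $[\Delta/(m+1),\Delta/m]$ with respect to $d\delta/\delta$. Then $g_m/g_{m+1}=(1+1/m)^{p_m}$, and Lemma 1 gives $0<p_{n-1}<p_n<1$. Hence
$$\frac{\xi_m}{g_{m+1}}=m\big[(1+1/m)^{p_m}-1\big],\qquad m=n-1,n.$$
The expression $m[(1+1/m)^p-1]$ increases in $p$. For $0<p<1$ it also increases in $m$, by concavity of $t\mapsto t^p$. Since $\kappa_m/\xi_m=g_{m+1}/\xi_m-1$, (11) follows.

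Put $\theta=\max\{1,\xi_{n-1}/\xi_n\}$. Then $\xi_{n-1}\le\theta\xi_n$, and (11) gives $\kappa_{n-1}\ge\theta\kappa_n$. Convexity of $e^t-1$ yields
$$e^{\kappa_{n-1}}-1\ge\theta(e^{\kappa_n}-1).$$
For $0\le k\le n-2$, monotonicity and concavity of $1-e^{-t}$ yield
$$1-e^{-(1-k/(n-1))\xi_{n-1}}\le1-e^{-\theta(1-k/n)\xi_n}\le\theta\big(1-e^{-(1-k/n)\xi_n}\big).$$
Furthermore, $b_{n-1}>b_n$ and $s'\ge s$, and $\Psi_n$ has an additional negative term for $k=n-1$. Comparing (4) term by term gives
$$\Psi_{n-1}(a,s')>\theta\,\Psi_n(a,s)\qquad\text{for all }a>0.$$
Taking $a=a_n(s)$ proves the proposition. ∎

*Proof of Lemma 2:* We use two-point rearrangement, or polarization, a classical device from symmetrization theory [10]. Put $\beta_j=\beta(\delta_j)$ for $j\in B_T$, and $\beta_j=0$ for all other integers. Then (2) may be summed over all intervals of $\mathbb Z$.

Take $p,q\in B_T$ with $|p-o|<|q-o|$, and let $\tau(j)=p+q-j$. In each pair $\{j,\tau j\}$, move the larger value to the member nearer to $o$. These nearer members all lie on the same side of $(p+q)/2$. The operation permutes the values within $B_T$, because every point outside $B_T$ has value zero and is farther from $o$ than every point inside.

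For an interval $I$, the product over $I\cap\tau I$ is unchanged. The sets $I\setminus\tau I$ and $\tau I\setminus I$ are mirror images on opposite sides of $(p+q)/2$. For nonnegative numbers,
$$\prod_jx_j+\prod_jy_j\le\prod_j\max\{x_j,y_j\}+\prod_j\min\{x_j,y_j\},$$
because the two pairs of terms have the same product and the first term on the right is the largest of the four. So the joint contribution of $I$ and $\tau I$ does not decrease, and neither does $J^{\mathrm A}$.

Among the permutations that maximize $J^{\mathrm A}$, choose one that minimizes $\sum_j\beta_j|j-o|$. If it had $\beta_p<\beta_q$, the operation would strictly reduce this sum. Hence it is nonincreasing in $|j-o|$. ∎

*Proof of Theorem 4:* 1) By Lemma 2, we may assume that the attacked slots form $B_n$. Here $n\le\overline n$, and the case of no attack is trivial. Put $M_n=e^{\mu(\Delta-n\underline\delta)}\ge1$.

The total power in excess of $\underline\delta$ is at most $\Delta-n\underline\delta$. By (10),
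$$J^{\mathrm A}\le U_n:=M_n\sum_{I\cap B_n\ne\emptyset}c_{|I|}\,\underline\beta^{|I\cap B_n|}\alpha^{|I\setminus B_n|}+\sum_{I\cap B_n=\emptyset}c_{|I|}\alpha^{|I|}.$$

Let $n<\overline n$, and use $p,l,m$ as in Section IV-A. An interval with left endpoint $j<p$ meets $B_{n+1}$ exactly when it meets $B_n$. Put $\gamma_i=c_{l+i}$ for $1\le i\le m+s_n$. The intervals that start at $j$ and meet $B_n$ contribute $\alpha^lM_nS(\gamma,m)$ to $U_n$ and $\alpha^l\zeta M_nS(\gamma,m+1)$ to $U_{n+1}$. By Lemma 3, the second quantity is at least the first.

All remaining intervals miss $B_n$, and their terms cannot decrease. Therefore $U_n\le U_{n+1}$, and
$$J^{\mathrm A}\le U_{\overline n}\le MJ^{\mathrm A}_{\overline n}.$$

2) Let $\gamma=(\gamma_1,\dots,\gamma_k)$ be as in Lemma 3. Let $V(\gamma,E)$ be the supremum of
$$\sum_{i=1}^k\gamma_i\Pr(\text{the last $i$ packets are lost})$$
over ACK-based policies with $k$ slots and energy $E\ge0$. Put $U(\gamma,n,E)=e^{\mu(E-n\underline\delta)}S(\gamma,n)$. By Lemma 3, this is nondecreasing in $n\le k$. We prove by induction on $k$ that
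$$V(\gamma,E)\le U(\gamma,n,E),\qquad n=\min\{k,\lfloor E/\underline\delta\rfloor\}.\tag{12}$$

For $k=1$, this follows from (10) if $E\ge\underline\delta$. Otherwise no attack is possible, and it is immediate.

For $k>1$, condition on the first power $\delta$, and let $m=\min\{k-1,\lfloor(E-\delta)/\underline\delta\rfloor\}$. If the first packet arrives, the remaining problem has weights $(\gamma_1,\dots,\gamma_{k-1})$. If it is lost, the last of these weights becomes $\gamma_{k-1}+\gamma_k$. Both vectors satisfy the hypothesis of Lemma 3. By induction, the value is at most
$$e^{\mu(E-\delta-m\underline\delta)}\Big[\sum_{i<k}\gamma_i\omega_i(m)+\beta(\delta)\gamma_k\omega_{k-1}(m)\Big].\tag{13}$$

If $\delta=0$, then (13) equals $U(\gamma,m,E)$, and $m\le n$.

If $\delta\ge\underline\delta$, then $m+1\le n$. In this case
$$e^{-\mu\delta}\le\zeta,\qquad e^{-\mu\delta}\beta(\delta)\le\zeta\underline\beta,\qquad\omega_i(m)\le\omega_i(m+1),\qquad\underline\beta\,\omega_{k-1}(m)=\omega_k(m+1).$$
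Thus (13) is at most $U(\gamma,m+1,E)$.

In both cases, (12) follows from the monotonicity of $U$. Taking $\gamma=(c_1,\dots,c_T)$ and $E=\Delta$ gives $J^{\mathrm T}\le MS(\gamma,\overline n)\le MJ^{\mathrm T}_{\overline n}$. ∎

*Proof of Theorem 5:* Subtract the value without attack. An optimal $n$ maximizes
$$X_n=\sum_{I\in\mathcal I}c_{|I|}\alpha^{|I|}\big(e^{g_n|I\cap B_n|}-1\big).$$
We have $n=\Delta/f_n+O(1)$, and every point of $[\underline\delta,\overline\delta]$ is within $O(1/\Delta)$ of some $f_n$. Below, $K,K_1,K_2,\dots$ are positive constants independent of $\Delta$, $T$ and $n$.

1) Here $a>1$. Let $w$ be a unit left eigenvector of $A$ for an eigenvalue of modulus $\rho(A)$. Controllability gives $w^*Qw>0$, so
$$w^*Hw=(a-1)w^*\overline Pw+w^*Qw>0,\qquad c_i\ge a^{i-1}w^*Hw.$$
Together with the Jordan form of $A$, this yields $K^{-1}a^i\le c_i\le Ki^{2d}a^i$.

Let $\hat a=\min\{a,1/\alpha\}$ and $\Theta(\delta)=\log(\hat a\beta(\delta))/\delta$. We claim that, for some $Z>0$ independent of $n$,
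$$\log(X_n/Z)=\Delta\,\Theta(f_n)^++O(\log\Delta).\tag{14}$$

Suppose first that $a\alpha<1$. At most $2n+l$ intervals have a given number $m\ge1$ of attacked slots and $l$ idle slots. Each contributes at most $K(n+l)^{2d}(ab_n)^m(a\alpha)^l$. Summing over $m$ and $l$ gives
$$X_n\le K_1n^{2d+2}\max\{1,(ab_n)^n\}.$$
The terms $I=B_1$ and $I=B_n$ give $X_n\ge K_2\max\{1,(ab_n)^n\}$. So (14) holds with $Z=1$.

Suppose next that $a\alpha\ge1$, so that $\Theta=g/\delta$. Put
$$Z=\sum_{I\in\mathcal I,\ I\supseteq B_{\overline n}}c_{|I|}\alpha^{|I|}\ge K^{-1}(a\alpha)^{\overline n}.$$
Then $X_n\ge(e^{ng_n}-1)Z$.

For each length $i$, at most $2\overline n$ intervals meet $B_{\overline n}$ without containing it. If $i<\overline n$, each has weight $c_i\alpha^i\le K^2\overline n^{2d}Z$. If $\overline n\le i\le T$, some interval of length $i$ occurs in the sum defining $Z$. Consequently
$$X_n\le e^{ng_n}\big(1+2\overline n+2K^2\overline n^{2d+2}\big)Z,$$
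and (14) holds again.

Now $\Theta'(\delta)=\log(\chi(\delta)/\hat a)/\delta^2$, and $(\log\chi)'$ is negative and bounded away from zero on $[\underline\delta,\overline\delta]$. Replacing $a$ by $\hat a$ does not change $\delta^\circ$, because $\chi(\underline\delta)<1/\alpha$. Thus $\delta^\circ$ maximizes $\Theta$, and $\Theta$ falls at least quadratically away from it. Since $\Theta(\delta^\circ)\ge\Theta(\overline\delta)>0$, we obtain
$$\Theta(\delta^\circ)-\Theta(\delta)^+\ge K_3(\delta-\delta^\circ)^2\qquad\text{on }[\underline\delta,\overline\delta].$$
Use (14) to compare the optimal level with a level within $O(1/\Delta)$ of $\delta^\circ$. This gives $\Delta(\delta_*-\delta^\circ)^2=O(\log\Delta)$.

2) Here $a\le1/\overline\beta<\chi(\overline\delta)$, so $\delta^\circ=\overline\delta$. The series $F$ is finite and strictly increasing on $[0,\overline\beta)$. By monotone convergence, it is continuous at $\overline\beta$ as a map into $(0,\infty]$.

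For the terminal error, $J^{\mathrm T}_n\le F(b_n)$, while
$$J^{\mathrm T}_{\underline n}\ge\sum_{i\le\underline n}c_i\overline\beta^{\,i}\to F(\overline\beta).$$
Hence $F(\beta(\delta_*))\to F(\overline\beta)$, and so $\delta_*\to\overline\delta$.

For the average error, convexity in $m$ gives
$$b^m\alpha^{i-m}-\alpha^i\le(m/i)(b^i-\alpha^i),\qquad0\le m\le i.$$
Each slot lies in at most $i$ intervals of length $i$. Therefore
$$X_n\le n[F(b_n)-F(\alpha)]\le\Delta\varphi(f_n).$$
On the other hand, the intervals inside $B_n$ give
$$X_n\ge\sum_{i\le n}(n-i+1)c_i(b_n^i-\alpha^i).$$
Fix $\delta\in[\underline\delta,\overline\delta]$ and choose $n$ with $f_n\to\delta$. Fatou's lemma gives $\liminf X_n/\Delta\ge\varphi(\delta)$. By optimality, $\liminf\varphi(\delta_*)\ge\varphi(\delta)$. Since $\delta$ is arbitrary and $\varphi$ is continuous, every limit point of $\delta_*$ maximizes $\varphi$. ∎
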